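# Nonstationary Multiarmed Bandits: Reward Variance and the Price of Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the cumulative reward must fluctuate in the $K$-armed bandit problem with horizon $T$ and variation budget $V$. The *volatility* of a policy is the sum of the variances of its rewards over consecutive periods, maximized over all divisions of the horizon into periods. We show that a policy whose worst-case regret is $A$ times the minimax rate $(KV)^{1/3}T^{2/3}$ has worst-case volatility $\Omega(T+KT/A^3)$. We design a policy that attains this entire tradeoff up to logarithmic factors, assuming only bounded second moments. We also show that the order-optimal Upper-Confidence Bound (UCB) policies of Wei and Srivastava miss the tradeoff by a polynomial factor: with two arms, their total reward can have variance $\Omega(T^{4/3}V^{-1/3})$. Finally, we modify their resetting policies so that the regret stays within a constant factor of minimax and the volatility becomes $\tilde O(KT)$.

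## I. Introduction

An agent in a changing environment receives one realization of its rewards. It therefore has reason to care about their predictability as well as their expected value. The Multi-Armed Bandit (MAB) problem allows the conflict between these goals to be quantified.

The expected value is well understood. MOSS [3] attains the minimax regret for stationary rewards, and Exp3 [4] handles adversarial rewards. Sliding windows and discounting adapt UCB policies to abrupt changes [5]. Besbes, Gur and Zeevi [2] introduced the variation budget and proved a regret lower bound of order $(KV)^{1/3}T^{2/3}$. Wei and Srivastava [1] matched it up to a constant with resetting and sliding-window versions of MOSS, including for heavy-tailed rewards.

The order of these regret bounds cannot be improved. However, one reason given in [1] for preferring UCB policies is the large reward variance of Exp3-type policies, and the concentration of the regret is examined there only by simulation. We ask how small the variance can be at a given regret, and whether the policies of [1] reach that limit.

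Earlier work on risk has addressed other questions. A class of adversarial bandit policies has quadratic variance [6]. For stationary rewards, the upper tail of the regret is studied in [7], [8], and mean-variance objectives in [9]. The closest work is by Chen and Lu [10], who establish a tradeoff between regret and the standard deviation of the *number of pulls* in stationary problems. Their lower bound uses two arms and does not capture the dependence on $K$. We study the reward, for which the tradeoff lies in the dependence on $K$ and is driven by uncertainty about when a change occurred.

Within the parameter ranges stated in the theorems, our contributions are:

- We prove that regret at most $A(KV)^{1/3}T^{2/3}$ forces volatility $\Omega(T+KT/A^3)$. Thus every order-optimal policy has volatility $\Omega(KT)$, and reducing it to $O(T)$ multiplies the regret by $\Omega(K^{1/3})$.
- We construct two-armed environments in which all five policies of [1] have total-reward variance $\Omega(T^{4/3}V^{-1/3})$, up to logarithms in the discounted case. For fixed $V$, their standard deviation can be as large as the minimax regret.
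- We attain the lower bound for every $A$, up to logarithmic factors. We also attain volatility $\tilde O(KT)$ with no logarithmic loss in regret.

Section II states the problem and Section III collects preliminaries. Sections IV and V contain the lower bounds. Section VI presents the new policies, and Section VII concludes.

## II. Problem Formulation

Let $\mathcal K=\{1,\dots,K\}$ be the arms and $\mathcal T=\{1,\dots,T\}$ the time slots, with $2\le K\le T$. An *environment* fixes in advance the distributions of independent rewards $X_t^k$ with means $\mu_t^k$. Write $\mu_t^*=\max_k\mu_t^k$ and $\Delta_t^k=\mu_t^*-\mu_t^k$. The variation between two slots is

$$v(s,t)=\sum_{u=\max(s,1)}^{t-1}\max_k|\mu_{u+1}^k-\mu_u^k|.$$

Between $s$ and $t$, each mean changes by at most $v(s,t)$ and each gap by at most $2v(s,t)$. The variation budget requires $v(1,T)\le V$.

A policy selects arm $\varphi_t$ using its past observations and possibly randomization. For a set of slots $I$, let

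$$S(I)=\sum_{t\in I}X_t^{\varphi_t},\qquad D(I)=\sum_{t\in I}\Delta_t^{\varphi_t}.$$

The total reward is $S_T=S(\mathcal T)$ and the regret is $R_T=\mathbb E[D(\mathcal T)]$. We define the *volatility* by

$$\Sigma_T=\max_{\mathcal P}\sum_{I\in\mathcal P}\operatorname{Var}S(I),$$

where $\mathcal P$ ranges over deterministic partitions of $\mathcal T$ into intervals. In particular, $\operatorname{Var}S_T\le\Sigma_T$. We write $R_{\rm worst}$ and $\Sigma_{\rm worst}$ for the suprema over environments that satisfy the budget and one of the following assumptions.

**Assumption 1 (Bounded reward).** $X_t^k\in[0,1]$ for all $k$ and $t$.

**Assumption 2 (Heavy-tailed reward).** $\mathbb E[(X_t^k)^2]\le1$ for all $k$ and $t$.

Our lower bounds use Assumption 1 and our upper bounds need only Assumption 2, so the results hold for both classes. In either case, all gaps lie in $[0,2]$. The notation $\tilde O$ hides absolute constants and powers of $\ln T$.

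## III. Preliminaries

### A. Minimax Regret and UCB Policies

Let $\epsilon_*=(KV/T)^{1/3}$ and $\tau=\lceil K/\epsilon_*^2\rceil$. Each policy in [1] forms a weighted count and mean,

$$n_t^k=\sum_{s<t}\omega_{t,s}\mathbf 1\{\varphi_s=k\},\qquad \hat\mu_t^k=\frac1{n_t^k}\sum_{s<t}\omega_{t,s}\mathbf 1\{\varphi_s=k\}X_s^k.$$

It plays the arm with the largest index $g_t^k$, which is the mean plus a bonus and is infinite if $n_t^k=0$. Write $n=n_t^k$ and $\ln^+x=\max(\ln x,0)$.

- **R-MOSS** resets every $\tau$ slots and gives unit weight to samples since the last reset. **SW-MOSS** gives unit weight to the last $\tau$ slots. Their bonus is $\sqrt{\eta\ln^+(\tau/(Kn))/n}$ with $\eta>1/2$, where $\eta=1$ for R-MOSS.
- **D-UCB** uses $\omega_{t,s}=(1-\epsilon_*^2/K)^{t-s}$ and the bonus $2\sqrt{\xi\ln\tau/n}$ with $\xi>1/2$.
- **R-RMOSS** and **SW-RMOSS** use the weights of R-MOSS and SW-MOSS. Their bonus is $(1+\zeta)c_n$, where $\zeta>0$ and $c_n=\sqrt{\max\{\ln(\tau/(Kn)),1\}/n}$. Before averaging, they saturate rewards at a level of at least $1/c_n$.

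**Fact 1** ([2]; [1, Theorems 3 and 7]). For $V\in[1/K,T/K]$, every policy has $R_{\rm worst}=\Omega(\epsilon_*T)$. For $\epsilon_*\le\min(1,V)$, R-MOSS under Assumption 1 and R-RMOSS under Assumption 2, with the parameters prescribed in [1], have $R_{\rm worst}=O(\epsilon_*T)$.

### B. Two Variance Inequalities

The first is a standard change-of-expectation bound; see [12] for related inequalities.

**Lemma 1.** If $\mathrm{KL}(P\|Q)\le1/2$ and $Z$ has variance at most $\sigma^2$ under both laws, then $|\mathbb E_PZ-\mathbb E_QZ|\le3\sigma$.

*Proof.* By Pinsker's inequality, the measure $\nu=\min(P,Q)$ has mass at least $1/2$. Both $Z-\mathbb E_PZ$ and $Z-\mathbb E_QZ$ have norm at most $\sigma$ in $L^2(\nu)$. The triangle inequality gives $|\mathbb E_PZ-\mathbb E_QZ|/\sqrt2\le2\sigma$. ∎

**Lemma 2.** Divide $\mathcal T$ into intervals $\mathcal T_i$. Suppose that, for each $i$, the actions in $\mathcal T_i$ are independent of those in $\mathcal T_j$ for all but at most $M$ indices $j$, counting $i$. Then every partition $\mathcal P$ satisfies

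$$\sum_{I\in\mathcal P}\operatorname{Var}S(I)\le2T+2M\sum_i\sum_{I\in\mathcal P}\operatorname{Var}D(I\cap\mathcal T_i).$$

Moreover, the inner sum is at most $\mathbb E[D(\mathcal T_i)^2]$.

*Proof.* The noises $z_t=X_t^{\varphi_t}-\mu_t^{\varphi_t}$ are martingale differences with variance at most one. Hence $\operatorname{Var}S(I)\le2|I|+2\operatorname{Var}D(I)$. Expand $\operatorname{Var}D(I)$ over the intervals $\mathcal T_i$, and bound each nonzero covariance by the average of the two variances. The last claim holds because gaps are nonnegative. ∎

## IV. Lower Bound on Volatility for Arbitrary Policies

Suppose one arm improves by about $\epsilon$. A policy that watches $K$ arms can locate the change only to within about $K/\epsilon^2$ slots. If it exploits the improvement, its reward should therefore fluctuate by about $K/\epsilon$. The budget allows about $V/\epsilon$ such changes.

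We make this precise using epochs, as in [2], and a chain of nearby environments, as in [10]. Our chain moves the *time* of the change.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Under Assumption 1, let $\epsilon_*\le\epsilon\le\min(1,V)/40$. Every policy with $R_{\rm worst}\le\epsilon T$ satisfies

$$\Sigma_{\rm worst}\ge c\left(T+\frac{K^2V}{\epsilon^3}\right).$$

For $\epsilon=A\epsilon_*$, the right side equals $c(T+KT/A^3)$.

*Proof.* If all arms are Bernoulli$(1/2)$, then $\operatorname{Var}S_T=T/4$. We obtain the second term in three steps.

**Step 1:** Let $\Delta=10\epsilon\le1/4$ and $N=\lfloor V/(2\Delta)\rfloor\ge V/(4\Delta)$. Since $T/(2N)\ge\Delta T/V\ge K/\Delta^2$, we can choose an integer $m\in[T/(2N),T/N]$, and it satisfies $\Delta^2m\ge K$.

Divide the first $Nm$ slots into $N$ epochs. All rewards are Bernoulli$(1/2)$, except that one arm in each epoch is Bernoulli$(1/2+\Delta)$ on a final segment of that epoch. The variation is at most $2N\Delta\le V$. We choose the arms and segments one epoch at a time.

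**Step 2:** Fix the earlier epochs. Number the slots of the current epoch $1,\dots,m$, and let $Z$ be its reward. Let $P_{k,s}$ be the law of the history through this epoch when arm $k$ improves at slot $s$. The case $s=m+1$ means no improvement, and its law $P_0$ does not depend on $k$.

Choose $k$ so that $p_t=P_0(\varphi_t=k)$ satisfies $\sum_{t=1}^mp_t\le m/K$. For $s<s'$, the law $P_{k,s'}$ agrees with $P_0$ before slot $s'$. The chain rule gives

$$\mathrm{KL}(P_{k,s'}\|P_{k,s})=-\tfrac12\ln(1-4\Delta^2)\sum_{t=s}^{s'-1}p_t\le\sum_{t=s}^{s'-1}4\Delta^2p_t.$$

Each summand is at most $1/4$. We can therefore cut the epoch into consecutive pieces whose sums are at most $1/2$ and, except for the last, at least $1/4$. There are at most $1+16\Delta^2m/K\le17\Delta^2m/K$ pieces.

Let $\sigma^2=\max_s\operatorname{Var}_{k,s}Z$. Applying Lemma 1 across each piece gives

$$\mathbb E_{k,1}Z-\frac m2\le\frac{51\Delta^2m}{K}\,\sigma. \tag{1}$$

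**Step 3:** If the regret in this epoch under $P_{k,1}$ is at least $\Delta m/2$, choose $s=1$ and call the epoch *costly*. Otherwise, the left side of (1) exceeds $\Delta m/2$, and we choose $s$ with $\operatorname{Var}_{k,s}Z\ge K^2/(102\Delta)^2$. Later choices do not affect these properties.

If at least $N/2$ epochs were costly, the regret would be at least $N\Delta m/4\ge\Delta T/8>\epsilon T$. Hence

$$\Sigma_T\ge\frac N2\cdot\frac{K^2}{(102\Delta)^2}=\Omega\!\left(\frac{K^2V}{\epsilon^3}\right).\qquad ∎$$

**Remark 1.** The proof also bounds the worst-case value of $\operatorname{Var}S_T$.

Suppose the policy resets, with fresh randomness, at a period of at most $20\epsilon T/V$. Choosing $m$ to be a multiple of the period makes the epoch rewards independent. The full bound of Theorem 3 then holds for $\operatorname{Var}S_T$.

For an arbitrary policy, take an epoch that is not costly. The cumulative reward at one of its two ends has standard deviation at least $K/(204\Delta)$. Setting all later rewards to $1/2$ gives $\operatorname{Var}S_T=\Omega(K^2/\epsilon^2)$.

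## V. Variance of Nonstationary UCB Policies

For two arms, Theorem 3 permits variance of order $T$. The policies of [1] have much more. A heavily sampled arm has an estimate that responds slowly to change, an effect used in [11] to bound expected regret from below. We show that noise can decide which arm is heavily sampled, and that a large change then amplifies this decision.

**Theorem 4.** Let $K=2$ and $V\ge2$. For each of R-MOSS, SW-MOSS, R-RMOSS and SW-RMOSS, if $T/V$ is sufficiently large, some environment satisfying the budget and Assumption 1 has

$$\operatorname{Var}S_T\ge c\,T^{4/3}V^{-1/3}.$$

For D-UCB, the same holds with the right side divided by $\ln^2\tau$. The constant $c>0$ and the threshold on $T/V$ depend only on the fixed parameters of the policy.

*Proof.* Throughout, $\tau=\Theta((T/V)^{2/3})$ is large and $\delta=10^{-4}$.

**Step 1:** We record properties shared by the five policies. For the MOSS-type policies, take $B=1$ and a sufficiently large constant $\kappa\ge1$. For D-UCB, take $B=\lceil2\ln\tau\rceil$ and $\kappa=2\sqrt{\xi\ln\tau/\delta}$.

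The weights lie in $[0,1]$, are nonincreasing in $t$, and satisfy

$$\sum_{s<t}\omega_{t,s}\le\tau,\qquad\sum_{s<t-B\tau}\omega_{t,s}\le1/\tau. \tag{2}$$

Divide time into epochs of length $\tau$. If $s<t$ both lie in the middle half of one epoch, then $\omega_{t,s}\ge1/2$.

With $n=n_t^k$, the indices satisfy

$$g_t^k\ge\min\left\{1,\ \hat\mu_t^k+\sqrt{\frac{\ln^+(\tau/(2n))}{2n}}\right\},\qquad g_t^k\le\hat\mu_t^k+\frac\kappa{\sqrt\tau}\quad\text{if }n\ge\delta\tau. \tag{3}$$

For the robust policies, this holds because saturation can only lower the mean and is inactive unless the bonus exceeds one.

Let $Z_t^k=\sum_{s<t}\omega_{t,s}\mathbf 1\{\varphi_s=k\}(X_s^k-\mu_s^k)$. For fixed $t$, Hoeffding's lemma and $\omega_{t,s}^2\le\omega_{t,s}$ give $\mathbb E\exp(\lambda Z_t^k-\lambda^2n_t^k/8)\le1$ for all real $\lambda$. Thus, for either sign and all $x,y>0$,

$$\mathbb P(\pm Z_t^k\ge x,\ n_t^k\le y)\le e^{-2x^2/y}. \tag{4}$$

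**Step 2:** Let $H=C_0\kappa/\sqrt\tau$ for a large absolute constant $C_0$. We may assume $H\le1/4$. For each $h\in[-H,H]$, form $N=\lfloor V/2\rfloor$ consecutive *cells* of $2B+1$ epochs. They fit in the horizon because $T/V=\Theta(\tau^{3/2})$.

In ordinary slots, arm 1 is Bernoulli$(1/2+h)$ and arm 2 pays $1/2$. Each cell also contains a *shock* of $q=\lfloor\tau/100\rfloor$ slots, immediately after the middle slot $t_0$ of its last epoch. During the shock, arm 1 pays $0$ and arm 2 pays $1/4$. After the last cell, both arms pay $1/2$. The variation is at most $N(1+2H)+H\le V$.

**Step 3:** Take $h=\pm H$ and fix a cell. Let $f$ be the better arm in ordinary slots and $o$ the other arm, with ordinary means $\mu^f=\mu^o+H$. We claim that

$$\mathbb P(n_{t_0+1}^o\le2\delta\tau)\ge0.9. \tag{5}$$

Call slot $t$ an *error* if $\varphi_t=o$ and $n_t^o\ge\delta\tau$. Fix $t\in[t_0+1-B\tau,t_0]$. The preceding $B\tau$ slots are ordinary. By (2), whenever $n_t^k\ge1$,

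$$|\hat\mu_t^k-\mu^k-Z_t^k/n_t^k|\le1/\tau\le H/8.$$

An error requires $g_t^f\le\mu^f-H/2$ or $g_t^o\ge\mu^o+H/2$.

In the first case, (3) implies $n=n_t^f\ge1$ and

$$-Z_t^f\ge\sqrt{(n/2)\ln^+(\tau/(2n))}+nH/4.$$

Applying (4) on the ranges $y\le n<2y$ bounds the probability of this event by

$$\sum_{y\in\{1,2,4,\dots\}}2\sqrt{y/\tau}\,e^{-yH^2/16}=O\!\left(\frac1{H\sqrt\tau}\right).$$

In the second case, (3) implies $Z_t^o\ge\delta\tau H/4$. This has probability at most $e^{-\delta^2\tau H^2/8}$. For large $C_0$, an error at $t$ therefore has probability at most $\delta/20$.

At time $t_0+1$, all errors have expected total weight at most $\delta\tau/20+1/\tau$. The remaining plays of $o$ have weight at most $\delta\tau+1$, since $n^o<\delta\tau$ at the last of them and weights do not increase. Markov's inequality proves (5).

**Step 4:** By (4) and (5), with probability at least $7/8$ we have $n_{t_0+1}^o\le2\delta\tau$ and $Z_t^f\ge-\delta\tau$ throughout the shock. Consider a shock slot on this event.

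The ordinary samples of $f$ have total weight $a\ge\tau/8-2\delta\tau\ge0.12\tau$. Its other samples have weight at most $q+1/\tau$. Therefore

$$\hat\mu_t^f\ge\frac{a/2-\delta\tau}{a+0.0101\tau}\ge0.46.$$

If $o$ has already been played at least $12\delta\tau$ times in this shock, those samples have weight at least $6\delta\tau$ and value at most $1/4$. Then $\hat\mu_t^o\le7/16$, and (3) gives $g_t^o<0.46\le g_t^f$.

Thus $o$ is played at most $12\delta\tau+1\le q/8$ times in the shock on this event, and at most $q/4$ times in expectation. The expected shock reward is at most $q/16$ when $h=H$, and at least $3q/16$ when $h=-H$.

**Step 5:** Let $F(h)=\mathbb E_hS_T$. The expected rewards in ordinary slots differ by at most $2H(2B+1)\tau=o(q)$ per cell. Hence $F(-H)-F(H)\ge Nq/10$.

The parameter $h$ enters at most $N(2B+1)\tau$ independent Bernoulli variables, each with Fisher information at most $6$. Let $\sigma^2=\max_h\operatorname{Var}_hS_T$. The Cramér–Rao inequality gives $|F'(h)|\le\sigma\sqrt{6N(2B+1)\tau}$. Integrating over $[-H,H]$ yields

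$$\sigma^2=\Omega\!\left(\frac{Nq^2}{H^2B\tau}\right)=\Omega\!\left(\frac{V\tau^2}{\kappa^2B}\right).\qquad ∎$$

## VI. Policies Attaining the Lower Bound

### A. Layered Balanced Softmax Algorithm

A matching policy must react quickly to large changes. The Layered Balanced Softmax (LBS) policy does so by running several accuracy levels and letting coarse levels overrule fine ones. Layers that overrule one another appear in [13], and exploration at several scales in [14]. We handle heavy tails with the median of means, as in [15].

The policy must also avoid variance of order $K$ per slot when little is changing. The difficulty is that an estimation error affects the sampling distribution $p$ until the arms have been measured again. LBS therefore pairs each draw from $p$ with a draw from approximately $2\pi-p$, where $\pi$ is a *nonrandom* distribution reached through importance weights. The dependence on $p$ then cancels.

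Given $\epsilon\in[1/T,1]$, let $\Gamma=800\lceil\ln T\rceil$. Let $L$ be the smallest positive integer with $\theta:=\Gamma^{-L}\le\epsilon$. Then $L\le\Gamma$ and $\theta\ge\epsilon/\Gamma$. Define

$$\ell_r=\Gamma^{2r+1},\qquad P_r=4K\Gamma^{L+r+2},\qquad m=3P_L\le12K\Gamma^4/\epsilon^2.$$

**Schedule.** Slot $t$ belongs to the smallest layer $r\in\{1,\dots,L\}$ for which $\Gamma^{L-r}$ divides $t$. Consecutive slots of layer $r$ are $\Gamma^{L-r}$ or $2\Gamma^{L-r}$ apart. Each layer repeats Algorithm 1 on its own slots, so its cycles start between $P_r/2$ and $P_r$ slots apart.

**Reports.** A report consists of a nonempty set of arms and estimates of their means. Layer $r$ replaces its report after each cycle, and $\mathcal A_r$ denotes its current set. Every layer starts with the report $(\mathcal K,0)$. An auxiliary layer $0$ keeps this report forever.

**Overruling.** At a slot of layer $r$, take the last nonempty set in the sequence

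$$\mathcal A_0,\quad\mathcal A_0\cap\mathcal A_1,\quad\dots,\quad\mathcal A_0\cap\dots\cap\mathcal A_{r-1}.$$

LBS plays the requested arm if it belongs to this set. Otherwise it plays the smallest arm in the set. In both cases, the layer treats the reward as coming from the requested arm.

> **Algorithm 1: One cycle of layer $r$**
>
> **Input:** the report $(\mathcal A,\hat\mu)$ of layer $r-1$ at the start of the cycle.
>
> **Set:** $\beta=\Gamma^{r-1}/20$ and $p(k)\propto e^{\beta\hat\mu^k}$ for $k\in\mathcal A$.
>
> **For** rounds $j=1,\dots,K\Gamma$:
>
> 1. *Test.* Draw $k_j\sim p$ and request it for $\ell_r$ slots. Split the rewards into $\Gamma/8$ equal groups, and let $U_j$ be the median of the group means.
> 2. *Weight.* Let $Y_j$ be $e^{\beta(U_j-\hat\mu^{k_j})}$ clipped to $[e^{-1/4},e^{1/4}]$.
> 3. *Balance.* Draw $i\le j$ with probability $2Y_i/(Y_1+\dots+Y_j)-1/j$. Request arm $e_j=k_i$ for $\ell_r$ slots.
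>
> **Output:** estimate each tested arm by its latest test result. Report the tested arms whose estimates are within $2\Gamma^{1-r}$ of the largest.

The probabilities in the balancing step sum to one, and they are positive because $e^{1/2}<2$.

LBS has finite memory. By induction on $r$, the report of layer $r$ at time $t$ depends only on rewards and random draws in $[t-3P_r,t]$. Indeed, its cycle began after $t-2P_r$, and the lower reports it used reach back at most a further $3P_{r-1}\le P_r$ slots. The same reasoning shows that $\varphi_t$ depends only on $[t-m,t]$. Since $3P_{r-1}\le P_r/2$, actions in nonadjacent cycles of a layer are independent.

Let $G$ be the event that the following hold for every layer and cycle, where $(\mathcal A,\hat\mu)$ is the cycle's input.

- **(G1)** For every completed test $j$ and every arm $k$, let $U_j^k$ be the median of means of the variables $X_t^k$ at the test's slots. It is within $\Gamma^{-r}$ of the interval spanned by their means.
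- **(G2)** Every drawn arm satisfies $\hat\mu^{k_j}\ge\max_{\mathcal A}\hat\mu-\Gamma^{2-r}/4$.
- **(G3)** A completed cycle tests every $k\in\mathcal A$ with $\hat\mu^k\ge\max_{\mathcal A}\hat\mu-6\Gamma^{1-r}$.

By Chebyshev's inequality, a group mean deviates from its expectation by more than $\Gamma^{-r}$ with probability at most $1/8$. Hoeffding's inequality then bounds each failure in (G1) by $e^{-9\Gamma/256}$. A draw violates (G2) with probability at most $Ke^{-\Gamma/80}$. An arm in (G3) has $p(k)\ge1/(2K)$, so it is missed with probability at most $e^{-\Gamma/2}$. Consequently,

$$\mathbb P(G^c)\le3KTe^{-\Gamma/80}\le T^{-6}. \tag{6}$$

For $r\ge1$, call slot $t$ *$r$-calm* if $t>3P_r$ and $v(t-3P_r,t)\le\Gamma^{-r}$. Every slot is $0$-calm. If $t$ is $r$-calm, every slot in $[t-2P_r,t]$ is $j$-calm for all $j<r$.

Call a report $(\mathcal A,\hat\mu)$ of layer $r$ *accurate at $t$* if $|\hat\mu^k-\mu_t^k|\le2\Gamma^{-r}$ on $\mathcal A$ and

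$$\{k:\Delta_t^k\le\Gamma^{1-r}\}\subseteq\mathcal A\subseteq\{k:\Delta_t^k\le3\Gamma^{1-r}\}.$$

**Lemma 5.** On $G$, the following hold.

(i) Suppose a cycle of layer $r$ starts at $s$, all slots in $[s,t]$ are $(r-1)$-calm, and $v(s,t)\le\Gamma^{-r}$. Then none of its requests up to $t$ is overruled.

(ii) If $t$ is $r$-calm, the current report of layer $r$ is accurate at $t$.

*Proof.* Claim (ii) is immediate for $r=0$. Assume it for all layers below $r$.

In (i), the input is accurate at $s$. By (G2), every requested arm has gap at most

$$\Gamma^{2-r}/4+4\Gamma^{1-r}+2\Gamma^{-r}\le\Gamma^{2-r}$$

throughout $[s,t]$. It therefore belongs to every lower report, which proves (i).

For (ii), the current report comes from a cycle contained in $[t-2P_r,t]$, to which (i) applies. An arm with $\Delta_t^k\le\Gamma^{1-r}$ had gap at most $2\Gamma^{1-r}$ when that cycle began. It belonged to the input with estimated gap at most $6\Gamma^{1-r}$, so (G3) shows that it was tested. In particular, a best arm at time $t$ was tested.

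By (G1), all new estimates are within $2\Gamma^{-r}$ of the means at $t$. Estimated gaps thus have error at most $4\Gamma^{-r}\le\Gamma^{1-r}$. The output rule gives both inclusions. ∎

**Lemma 6.** Let $\Lambda=40\Gamma^6$. On $G$, every interval $I=[s,t]$ of length $n$ satisfies

$$D(I)\le\Lambda\left(\epsilon n+\frac K\epsilon+\sqrt{\frac{nK\,v(s-m,t)}\epsilon}\right).$$

*Proof.* Consider a slot $u$ of layer $r$, and let $j\le r-1$ be maximal such that $u$ is $j$-calm. By Lemma 5, the sets $\mathcal A_0,\dots,\mathcal A_j$ all contain the best arms. The played arm therefore lies in $\mathcal A_j$ and has gap at most $3\Gamma^{1-j}$. Hence

$$\Delta_u^{\varphi_u}\le3\Gamma^{2-r}+\sum_{j=1}^L3\Gamma^{2-j}\mathbf 1\{u\text{ is not }j\text{-calm}\}.$$

Layer $r$ has at most $1+n\Gamma^{r-L}$ slots in $I$. The first term therefore sums to at most $3L\Gamma+3L\Gamma^2\theta n$.

For each $j$, slots $u\le3P_j$ contribute at most $36K\Gamma^4/\theta$ to the second term. Write $v=v(s-m,t)$. Since $\sum_{u\in I}v(u-3P_j,u)\le3P_jv$, the number of other slots that are not $j$-calm is at most

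$$\min\{n,3P_j\Gamma^jv\}\le\sqrt{3nP_j\Gamma^jv}.$$

They contribute at most $11\Gamma^3\sqrt{nKv/\theta}$. Sum over $j$ and use $L\le\Gamma$ and $\epsilon/\Gamma\le\theta\le\epsilon$. ∎

We next establish the cancellation. Divide $\mathcal T$ into blocks $\mathcal T_i$ of length $m$, with a possibly shorter last block. Let $v_i$ be the variation over blocks $i-2$, $i-1$ and $i$. Call block $i$ *quiet* if $i\ge3$ and $v_i\le\theta$. All slots in a quiet block and in its predecessor are $L$-calm.

**Lemma 7.** If an interval $I$ lies in a quiet block, then $\operatorname{Var}D(I)=O(\Gamma^6|I|)$.

*Proof.* Fix a cycle of layer $r$ with $n\ge1$ slots in $I$, and let $D'$ be its contribution to $D(I)$. It suffices to prove $\operatorname{Var}D'=O(\Gamma^5n)$. Summing over cycles then costs a factor $3$, by independence of nonadjacent cycles, and summing over layers costs a factor $L$.

**Step 1:** Let $s$ be the first slot of the cycle. It lies in the quiet block or its predecessor. Condition on the history before $s$, and suppose the input $(\mathcal A,\hat\mu)$ is accurate at $s$. Until the end of $I$, every arm in $\mathcal A$ has gap at most $d=4\Gamma^{2-r}$.

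Let $\tilde U_j^k$ be $U_j^k$ clipped to $[\mu_s^k-2\Gamma^{-r},\mu_s^k+2\Gamma^{-r}]$. Define an *ideal cycle* that uses the same random draws, is never overruled, and uses $\tilde U_j^{k_j}$ in place of $U_j$. By (G1) and Lemma 5, it agrees on $G$ with the actual cycle until the end of $I$. Steps 2 and 3 concern the ideal cycle under the conditional law.

**Step 2:** Since $\beta|\tilde U_j^k-\hat\mu^k|\le1/5$ on $\mathcal A$, the clipping of $Y_j$ is inactive. Define the nonrandom numbers $w_j(k)=\mathbb E\,e^{\beta\tilde U_j^k}$. The pairs $(k_j,Y_j)$ are independent, and

$$\mathbb E[Y_j\mathbf 1\{k_j=k\}]=\frac{w_j(k)}{\sum_{k'\in\mathcal A}e^{\beta\hat\mu^{k'}}},\qquad k\in\mathcal A. \tag{7}$$

The input estimates appear only in a factor common to all arms.

Let $\pi_j$ be the distribution on $\mathcal K$ proportional to $\sum_{i\le j}w_i(k)$. It does not depend on the history. Arms outside $\mathcal A$ have gap greater than $\Gamma^{2-r}$ at $s$, so $\pi_j(\mathcal A^c)\le Ke^{-\Gamma/40}\le T^{-6}$.

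For a round $j$ contained in $I$, let $a_j(k)$ and $b_j(k)$ be the average gaps of arm $k$ over its test slots and its balancing slots. Let $\bar b_j$ be the mean of $b_j$ under $\pi_j$ conditioned on $\mathcal A$. Then $|\bar b_j-\langle\pi_j,b_j\rangle|\le2T^{-6}$.

By (7), the sum $\sum_{i\le j}Y_i(b_j(k_i)-\bar b_j)$ has mean zero. Its terms are independent and bounded by $e^{1/4}d$, while $\sum_{i\le j}Y_i\ge je^{-1/4}$. This gives the first bound below, and independence of the $k_i$ gives the second:

$$\left\|\frac{\sum_{i\le j}Y_ib_j(k_i)}{\sum_{i\le j}Y_i}-\bar b_j\right\|_2\le\frac{2d}{\sqrt j},\qquad\left\|\frac1j\sum_{i\le j}b_j(k_i)-\langle p,b_j\rangle\right\|_2\le\frac d{\sqrt j}. \tag{8}$$

**Step 3:** Just before $e_j$ is drawn, the conditional mean of $b_j(e_j)$ is twice the weighted average in (8) minus the unweighted average. Hence

$$a_j(k_j)+b_j(e_j)=2\langle\pi_j,b_j\rangle+\langle p,a_j-b_j\rangle+M_j+E_j. \tag{9}$$

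Here $M_j$ is the sum of the deviations of $a_j(k_j)$ and $b_j(e_j)$ from their conditional means. The $M_j$ are martingale differences bounded by $2d$. By (8),

$$\|E_j\|_2\le5d/\sqrt j+4T^{-6}\le6d/\sqrt j,$$

where we used $j\le T$ and $\ell_r\le T$.

Suppose $J\ge1$ complete rounds lie in $I$. The terms $|\langle p,a_j-b_j\rangle|$ sum to at most $2\theta\le d$. Also, the sum of $j^{-1/2}$ over these rounds is at most $2\sqrt J$. By (9), their total gap differs from the nonrandom number $c_I=2\ell_r\sum_j\langle\pi_j,b_j\rangle$ by at most

$$15d\ell_r\sqrt J\le15d\sqrt{\ell_rn}$$

in $L^2$. If $J=0$, take $c_I=0$. The remaining slots number at most $\min(n,4\ell_r)\le2\sqrt{\ell_rn}$, and each contributes at most $d$.

**Step 4:** On $G$, the input is accurate and the actual and ideal cycles agree. On $G^c$, we have $|D'-c_I|\le2n$. Since $d^2\ell_r=16\Gamma^5$, removing the conditioning and using (6) gives

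$$\operatorname{Var}D'\le\mathbb E[(D'-c_I)^2]\le17^2d^2\ell_rn+4n^2T^{-6}=O(\Gamma^5n).\qquad ∎$$

**Theorem 8.** Under Assumption 2, if $\epsilon_*\le\epsilon\le\min(1,V)$, then LBS satisfies

$$R_{\rm worst}=\tilde O(\epsilon T),\qquad\Sigma_{\rm worst}=\tilde O\!\left(T+\frac{K^2V}{\epsilon^3}\right).$$

*Proof.* The hypotheses give $K/\epsilon\le KV/\epsilon^2\le\epsilon T$, and in particular $\epsilon\ge1/T$. Lemma 6 with $I=\mathcal T$, together with (6), proves the regret bound.

By finite memory, Lemma 2 applies to the blocks $\mathcal T_i$ with $M=3$. Quiet blocks contribute $\tilde O(T)$ by Lemma 7. For every block, Lemma 6 and (6) give

$$\mathbb E[D(\mathcal T_i)^2]=\tilde O\!\left(\frac{K^2}{\epsilon^2}\Big(1+\frac{v_i}\epsilon\Big)\right).$$

Since $\sum_iv_i\le3V$, at most $2+3V/\theta$ blocks are not quiet. Their total contribution is $\tilde O(K^2V/\epsilon^3)$. ∎

Running LBS with a polylogarithmically smaller parameter makes its regret at most $\epsilon T$. Thus, whenever $\epsilon\le\min(1,V)/40$ exceeds $\epsilon_*$ by a suitable polylogarithmic factor,

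$$\inf\{\Sigma_{\rm worst}:R_{\rm worst}\le\epsilon T\}=\tilde\Theta\!\left(T+\frac{K^2V}{\epsilon^3}\right).$$

### B. Guarded Resetting Algorithm

Theorem 8 loses logarithmic factors in regret, whereas [1] does not. We remove this loss by using LBS only to supervise a resetting policy.

Let $\rho$ be any policy that resets every $\tau$ slots with fresh randomness. Set $\epsilon=\epsilon_*$ and $Q=\Lambda^2=O(\ln^{12}T)$. The *guarded* version of $\rho$ runs LBS on the *guard slots* $t\equiv1\pmod Q$. The other slots are *main slots*, grouped into epochs of $\tau$ main slots. For a main slot $t$, let $t'$ be the latest guard slot.

In each epoch, the policy restarts $\rho$ on the main slots and tracks the running sum of $X_{t'}^{\varphi_{t'}}-X_t^{\varphi_t}$. Once this sum exceeds a threshold $h$, specified in the proof, it *switches*: it plays $\varphi_t=\varphi_{t'}$ for the rest of the epoch.

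**Theorem 9.** Under either assumption, if $\epsilon_*\le\min(1,V/Q)$, the guarded version of $\rho$ satisfies

$$R_{\rm worst}\le2R^\rho_{\rm worst}+O(\epsilon_*T),\qquad\Sigma_{\rm worst}=\tilde O(KT).$$

By Fact 1, guarded R-MOSS and guarded R-RMOSS therefore have regret $O((KV)^{1/3}T^{2/3})$ under Assumptions 1 and 2, respectively.

*Proof.* We repeatedly use $KV=\epsilon^3T$ and $\sqrt\tau\le K/\epsilon$. The number of epochs satisfies $N\le2V/\epsilon$.

**Step 1:** Assign each guard slot to the epoch of the next main slot, or to the last epoch if there is none. This makes the epochs intervals, which we now denote by $\mathcal T_i$. Extend $\mathcal T_i$ backward by $(m+1)Q$ slots, and let $v_i$ now denote the variation over this window. Actions in $\mathcal T_i$ depend only on rewards and random draws in its window. Since $m\le12\Gamma^4\tau$, each window meets $O(Q\Gamma^4)$ windows.

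For a main slot, let $u_t=\max_k|\mu_t^k-\mu_{t'}^k|$. Define

$$C_i=\sum_{t\in\mathcal T_i\text{ main}}\big(\Delta_{t'}^{\varphi_{t'}}+2u_t\big).$$

This bounds the total gap on main slots after a switch. Within the epoch, $\sum_tu_t\le\min(2\tau,Qv_i)\le\sqrt{2\tau Qv_i}$. The sum $C_i$ involves at most $\tau$ guard slots, each at most $Q$ times. Applying Lemma 6 to the guard slots gives, on $G$,

$$C_i\le M\frac K\epsilon\sqrt{1+v_i/\epsilon},\qquad M=C'Q\Lambda, \tag{10}$$

for an absolute constant $C'$. Choose $C'$ large enough that each window meets at most $M$ windows. Then $\sum_iv_i\le MV$. Set $h=QM^3K/\epsilon$.

**Step 2:** Let $D_i$ be the total gap on the slots of epoch $i$ played by $\rho$. It is at most the total gap of an uninterrupted run of $\rho$ in that epoch. The main slots have variation at most $V$, so $\sum_i\mathbb ED_i\le R^\rho_{\rm worst}$.

Let $Z_i$ be the largest absolute partial sum of the noise differences $z_{t'}-z_t$ in the epoch. Each guard noise is repeated at most $Q$ times. Applying Doob's inequality separately to the guard and main noises gives $\|Z_i\|_2\le4\sqrt{Q\tau}$.

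The increments of the tracked sum are

$$\Delta_t^{\varphi_t}-\Delta_{t'}^{\varphi_{t'}}+(\mu_{t'}^*-\mu_t^*)+(z_{t'}-z_t).$$

Before a switch, their sum is at most $h$. Therefore

$$D_i\le h+C_i+Z_i+2. \tag{11}$$

A switch also implies $h\le D_i+\sum_tu_t+Z_i$, with the sum taken over the epoch. Over all main slots, $\sum_tu_t\le QV$. Markov's inequality gives

$$h\sum_i\mathbb P(\text{switch in epoch }i)\le R^\rho_{\rm worst}+QV+4N\sqrt{Q\tau}=R^\rho_{\rm worst}+O(Q\epsilon T). \tag{12}$$

**Step 3:** Apply $M\sqrt y\le M^3+y/M$ to (10). By (6) and (12), the regret on main slots after switches is at most

$$\frac hQ\sum_i\mathbb P(\text{switch in epoch }i)+\frac K{\epsilon M}\sum_i\Big(1+\frac{v_i}\epsilon\Big)+O(1)\le R^\rho_{\rm worst}+O(\epsilon T).$$

Since $T\ge V/\epsilon\ge Q$, there are at most $2T/Q$ guard slots, and $K/\epsilon\le\epsilon T/Q$. Lemma 6 bounds their regret by $O(\Lambda\epsilon T/\sqrt Q)=O(\epsilon T)$. Adding $\sum_i\mathbb ED_i$ proves the regret bound.

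**Step 4:** The guard slots of $\mathcal T_i$ have total gap at most $C_i+2$. Thus (11) gives $D(\mathcal T_i)\le h+3C_i+Z_i+4$. By Lemma 2, (6) and (10),

$$\Sigma_T\le2T+2M\sum_i\mathbb E[D(\mathcal T_i)^2]=\tilde O\!\left(T+\frac{K^2}{\epsilon^2}\sum_i\Big(1+\frac{v_i}\epsilon\Big)\right)=\tilde O(KT).\qquad ∎$$

## VII. Conclusion

We determined the tradeoff between regret and volatility under a variation budget, up to logarithmic factors. Order-optimal regret forces volatility $\Omega(KT)$ and is compatible with $\tilde O(KT)$, even for heavy-tailed rewards. For two arms, this lowers the worst-case variance of the total reward from $\Omega(T^{4/3}V^{-1/3})$ for the order-optimal policies of [1] to $\tilde O(T)$, which is optimal up to logarithms.

Two questions remain. Our logarithmic factors are large, so the policies establish what is attainable and are not tuned for practical use. It is open whether these factors can be removed. Also, for growing $K$, we proved the full lower bound on $\operatorname{Var}S_T$ itself only for the resetting policies of Remark 1. We do not know whether other policies can do better on that single quantity by cancelling fluctuations across distant epochs.

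## References

[1] L. Wei and V. Srivastava, "Nonstationary stochastic multiarmed bandits: UCB policies and minimax regret," arXiv:2101.08980, 2021.

[2] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," in *NeurIPS*, 2014.

[3] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[5] A. Garivier and E. Moulines, "On upper-confidence bound policies for non-stationary bandit problems," arXiv:0805.3415, 2008.

[6] R. Pogodin and T. Lattimore, "On first-order bounds, variance and gap-dependent bounds for adversarial bandits," arXiv:1903.07890, 2019.

[7] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595, 2021.

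[8] D. Simchi-Levi, Z. Zheng, and F. Zhu, "Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk," arXiv:2304.04341, 2023.

[9] A. Sani, A. Lazaric, and R. Munos, "Risk-aversion in multi-armed bandits," in *NeurIPS*, 2012.

[10] Y. Chen and J. Lu, "Bandit allocational instability," arXiv:2602.07472, 2026.

[11] G. Mendelson and E. Tadmor, "Fooling algorithms in non-stationary bandits using belief inertia," arXiv:2511.05620, 2025.

[12] A. Derumigny and J. Schmidt-Hieber, "On lower bounds for the bias-variance trade-off," *Annals of Statistics*, 2023.

[13] T. Lykouris, V. Mirrokni, and R. Paes Leme, "Stochastic bandits robust to adversarial corruptions," in *STOC*, 2018.

[14] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *COLT*, 2019.

[15] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Transactions on Information Theory*, 2013.
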